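# Envelope-based partial least squares as principal component selection in functional regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, we determine what functional envelope-based partial least squares (FEPLS) estimates when the predictor envelope is infinite-dimensional, so that every fitted dimension $u$ is too small. FEPLS maximizes a likelihood over all $u$-dimensional subspaces, yet we show that for large $u$ it does no more than choose the best $u$ principal components. This holds for every regression coefficient if and only if the inverse square roots of the predictor's eigenvalues are uniformly separated. Under standard spacing conditions it also holds for every coefficient with monotonically decaying coordinates. Consequently FEPLS does not inherit the parsimony of partial least squares (PLS): for a Brownian bridge with slope $\beta(t)=t$, it needs about $0.263u^2$ components to match $u$ PLS components. We also find the exact asymptotic dimension and prediction error of FEPLS tuned by BIC, and we extend the characterization to logistic regression.

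## 1. Introduction

Regression on a functional predictor calls for dimension reduction. Principal component regression (PCR) uses eigenfunctions of the predictor's covariance operator [11], while partial least squares (PLS) uses Krylov subspaces generated by the response ([10], [13]). The main attraction of PLS is parsimony. It fits at least as closely as PCR with the same number of components [9], and under power-law decay it needs polynomially fewer of them ([1], [12], [19]).

Envelopes were introduced in [6]. It was shown in [5] that PLS, when run up to the dimension of the predictor envelope, estimates that envelope, and maximum likelihood was proposed there as a more efficient route to the same target. Functional envelopes were studied in [18] and [23]. Wu, Antonelli and Su [20] used this link to define functional envelope-based PLS (FEPLS) and its generalized version (GFEPLS). They prove root-$n$ consistency when a fixed basis spans the coefficient, and consistency without a rate along some growing sequence of Karhunen–Loève bases. They also report a data analysis in which FEPLS with 9 components matches PLS with 31.

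As noted in [20], a slope as simple as $\beta(t)=t$ can have an infinite-dimensional envelope. No fitted dimension is then correct, and the link with PLS gives no information. What does FEPLS estimate in this case, and is it still as parsimonious as PLS? The closest work we know concerns finite-dimensional envelopes. There, selected eigenvectors serve as starting values for the likelihood [4] or as a noniterative substitute for it [21], BIC is consistent for a fixed number of predictors [22], and the effective degrees of freedom can far exceed the fitted dimension [15].

We answer both questions by means of a deterministic lower bound for the envelope objective function. It shows that FEPLS is asymptotically best-subset PCR, whatever basis is used (Theorem 1). We characterize the covariance operators for which this is true of every coefficient. For these operators, optimizing over the Grassmann manifold gains only a vanishing fraction of one principal component (Theorem 2). We then show that FEPLS needs polynomially more components than PLS, and we obtain its exact convergence rate under BIC (Theorem 3). To our knowledge, this is the first rate for FEPLS with a diverging number of components. Proofs are given in the Appendix.

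## 2. Review of PLS and envelope-based PLS

Consider $n$ independent copies of centered vectors $X\in\mathbb R^m$ and $Y\in\mathbb R^r$. Let $S_X$, $S_Y$ and $S_{XY}$ be the sample second moments, $S_{X|Y}$ and $S_{Y|X}$ the residual covariance matrices, and $\hat B_{\rm ols}$ the least squares coefficient. For a subspace $\mathcal S$, let $\hat B_{\mathcal S}$ be the least squares coefficient of $Y$ on the projection of $X$ onto $\mathcal S$.

### 2.1. PLS

For $r=1$, the PLS estimator $\hat B_u^{\rm pls}$ with $u$ components is $\hat B_{\mathcal S}$ with $\mathcal S=\operatorname{span}\{S_X^kS_{XY}:0\le k<u\}$ [13].

### 2.2. Envelope-based PLS

The envelope estimator $\hat B_u$ is $\hat B_{\mathcal S}$, where $\mathcal S$ minimizes $\log|G^TS_{X|Y}G|+\log|G^TS_X^{-1}G|$ over $u$-dimensional subspaces and $G$ is an orthonormal basis matrix of $\mathcal S$ [5]. We always take a global minimizer, and write $\hat P_u$ for the projection onto it.

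Let $\Pi$ be the orthogonal projection onto $S_X^{1/2}\mathcal S$, and put $\hat\Theta=S_X^{1/2}\hat B_{\rm ols}^TS_{Y|X}^{-1/2}$. Since $|G^TS_{X|Y}G|=|G^TS_XG|\,|S_{Y|G^TX}|/|S_Y|$, the objective function equals, up to an additive constant,

$$
\begin{aligned}
L(\mathcal S)&=\log|I_r+\hat\Theta^T(I-\Pi)\hat\Theta|+K(\mathcal S),\\
K(\mathcal S)&=\log|G^TS_XG|+\log|G^TS_X^{-1}G|.
\end{aligned}\tag{1}
$$

The term $K$ is nonnegative and vanishes on spans of eigenvectors. The quantity $e^{-K}$ is the classical efficiency of least squares studied in [2]. Each envelope dimension adds $r$ parameters, so BIC selects the $\hat u\in\{0,\dots,m\}$ that minimizes $\min_{\dim\mathcal S=u}L(\mathcal S)+ur\log n/n$.

## 3. Notations and definitions

Let $X$ be a centered Gaussian element of a separable Hilbert space $\mathcal H$, which may be a product of $L^2$ spaces. Its covariance operator is $\Sigma=\sum_j\lambda_je_j\otimes e_j$, where $\{e_j\}$ is an orthonormal basis. The model is

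$$Y=BX+\epsilon,\qquad \epsilon\sim N(0,I_r)\ \text{independent of }X,\tag{2}$$

where $B:\mathcal H\to\mathbb R^r$ is bounded and $r$ is fixed. This covers a functional response represented in a fixed basis. The envelope estimator is equivariant under invertible linear maps of $Y$, so the identity error covariance is only a normalization.

For matrices and operators, $\|\cdot\|$ is the Hilbert–Schmidt norm. The excess prediction error of an estimator $\hat B$ is $\operatorname{PE}(\hat B)=\|\Sigma^{1/2}(\hat B-B)^*\|^2$.

**Assumption 1** (Infinite-dimensional envelope). $\lambda_1>\lambda_2>\cdots>0$, and $Be_j\ne0$ for infinitely many $j$.

The predictor envelope is then the closed span of those $e_j$. FEPLS projects $X$ onto an $m$-dimensional subspace $\mathcal H_n$ and applies Section 2.2 to the orthonormal coordinates, which we take to be observed exactly. We apply PLS to the same coordinates. Let $P_n$ be the projection onto $\mathcal H_n$.

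**Assumption 2** (Bases). The $\mathcal H_n$ are nonrandom, $P_nf\to f$ for every $f\in\mathcal H$, and $m/n\to0$.

Put $\theta_j=\lambda_j^{1/2}Be_j$ and $s_j=\|\theta_j\|^2$. Thus $s_j$ is the variance of $Y$ explained by the $j$th principal component.

**Definition 1.** For a summable nonnegative sequence $x$, let $T_u(x)=\min_{|J|=u}\sum_{j\notin J}x_j$. The **best-subset PCR error** is $T_u=T_u(s)$. The contribution of the next best component is $d_u=T_u-T_{u+1}$.

**Definition 2.** We write $Z_{n,u}\rightsquigarrow z$ for **convergence in probability as $n\to\infty$ and then $u\to\infty$**. That is, for each $\varepsilon>0$ and all sufficiently large $u$, $\Pr(|Z_{n,u}-z|>\varepsilon)\to0$ as $n\to\infty$.

Finally, we compare the signal with the relative eigenvalue gaps through

$$
h_j=\sum_{i\ne j}\frac{s_i\lambda_j^2}{(\lambda_i-\lambda_j)^2},\qquad
g_j=s_j\max_{i\ne j}\frac{\lambda_i\lambda_j}{(\lambda_i-\lambda_j)^2},\qquad
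t_j=\frac{s_j}{1+4h_j+4g_j}.\tag{3}
$$

## 4. Functional linear model with an infinite-dimensional envelope

### 4.1. A lower bound for the objective function

A subspace can explain more of the response by mixing eigenvectors, but it pays for this through $K$. The following proposition bounds the net gain.

**Proposition 1.** *In (1), replace $S_X$ by any $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_m)$ with distinct positive entries, and $\hat\Theta$ by any matrix $\Theta$ with rows $\theta_j^T$. Define $s_j=\|\theta_j\|^2$ and $t_j$ by (3). For a subspace $\mathcal S$ with orthogonal projection $P$, put*

$$\rho=\|(I-\Pi)\Theta\|^2,\qquad \phi=\sum_{i<j}\frac{(\lambda_i-\lambda_j)^2}{\lambda_i\lambda_j}P_{ij}^2 .$$

*Then $e^K\ge1+\phi$, and*

$$e^{L}-1\ \ge\ (1+\phi)\rho+\phi\ \ge\ \sum_j(1-P_{jj})t_j+\frac\phi2.\tag{4}$$

Spans of eigenvectors have $K=0$ and $L\le\rho$. Hence

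$$\log\{1+T_u(t)\}\le\min_{\dim\mathcal S=u}L(\mathcal S)\le T_u(s).$$

In every sample, the nonconvex minimum therefore lies between two numbers obtained by sorting.

### 4.2. Theoretical properties of FEPLS with a given dimension

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and $h_j\to0$. Then $\operatorname{PE}(\hat B_u)/T_u\rightsquigarrow1$.*

To interpret the hypothesis, consider the spacing condition

$$\frac{\lambda_j}{|\lambda_i-\lambda_j|}\le\frac{C\,i}{|i-j|}\qquad(i\ne j).\tag{5}$$

It holds if $j\lambda_j$ is nonincreasing (compare [3]). It also holds if $\lambda_j\le Cj^{-a}$ and $\lambda_j-\lambda_{j+1}\ge j^{-a-1}/C$ for some $a>1$ (compare [11]). Under (5), $h_j\le C^2\sum_{i\ne j}i^2s_i/(i-j)^2$, so $j^2s_j\to0$ is sufficient.

Now $j^2s_j=(j\lambda_j)(j\|Be_j\|^2)$. The first factor tends to zero because $\Sigma$ has finite trace. The second does so whenever $\|Be_j\|$ is nonincreasing, because $B$ is bounded. For such coefficients no smoothness assumption is needed.

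Our main result characterizes when no condition on $B$ is needed at all. Write $P_J=\sum_{j\in J}e_j\otimes e_j$.

**Theorem 2.** *Fix $\Sigma$ with distinct positive eigenvalues, and bases satisfying Assumption 2. The following are equivalent, where $B$ ranges over all bounded operators satisfying Assumption 1.*

*(i) $\gamma:=\inf_j\big(\lambda_{j+1}^{-1/2}-\lambda_j^{-1/2}\big)>0$.*

*(ii) For every $B$, $\operatorname{PE}(\hat B_u)/T_u\rightsquigarrow1$.*

*(iii) For every $B$, $\{\operatorname{PE}(\hat B_u)-T_u\}/d_u\rightsquigarrow0$.*

*(iv) For every $B$, $\min_{|J|=u}\|\hat P_u-P_J\|\rightsquigarrow0$.*

*If (i) fails, there is a $B$ for which $\operatorname{PE}(\hat B_u)/T_u\rightsquigarrow0$ along odd $u$.*

Condition (i) is Ingham's gap condition [14] for the frequencies $\lambda_j^{-1/2}$. It holds for Brownian motion, for the Brownian bridge and for geometric decay. For $\lambda_j=j^{-a}$ it holds exactly when $a\ge2$.

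Statement (iii) implies that the best $u+1$ principal components eventually predict strictly better than FEPLS with $u$ components. In (iv) the norm is not normalized, although $\|\hat P_u\|=\sqrt u$. The sum of all $u$ squared principal angles tends to zero.

### 4.3. Comparison with PLS

**Assumption 3** (Power-law signal). Condition (5) holds, and $s_j\sim\kappa j^{-b}$ with $\kappa>0$ and $b>2$.

Under this assumption Theorem 1 applies, and $T_u\sim\kappa u^{1-b}/(b-1)$. If $\lambda_j\asymp j^{-a}$, the requirement $b>2$ is automatic, because model (2) forces $b>a+1>2$.

**Proposition 2.** *Suppose Assumptions 1–3 hold, $r=1$ and $\lambda_j\asymp j^{-a}$. There is a $c>0$ such that, for all large $u$ and all $v$ with $u\le v\le cu^{1+2/a}$,*

$$\Pr\{\operatorname{PE}(\hat B_u^{\rm pls})<\operatorname{PE}(\hat B_v)\}\to1\qquad\text{as }n\to\infty.$$

The upper bound for PLS used here is a known property of conjugate gradients ([12], [19]). The new ingredient is the lower bound for FEPLS.

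### 4.4. Theoretical properties of FEPLS with BIC

We now let the dimension grow with $n$ and choose it by BIC, as recommended in [20]. As in Theorem 2 of [20], we use the Karhunen–Loève basis. Put

$$\tau=\frac{r\log n}{n},\qquad N=\lfloor(\kappa/\tau)^{1/b}\rfloor .$$

**Theorem 3.** *Suppose Assumptions 1 and 3 hold and $\mathcal H_n=\operatorname{span}\{e_1,\dots,e_m\}$, where $m/N\to\infty$ and $m^2\log^3n=o(n)$. Then $\hat u/N\to1$ in probability, and*

$$\operatorname{PE}(\hat B_{\hat u})=\{1+o_P(1)\}\,\frac{\kappa^{1/b}}{b-1}\Big(\frac{r\log n}{n}\Big)^{1-1/b}.$$

To first order, FEPLS keeps the components with $s_j>\tau$ and discards the others. The single choice $m\sim\sqrt n/\log^2n$ is admissible for all $b$ and $\kappa$. Least squares on the first $n^{1/b}$ eigenfunctions has error $O_P(n^{-1+1/b})$ but requires knowledge of $b$. Relative to that rate, FEPLS adapts at a cost of exactly $(\log n)^{1-1/b}$.

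## 5. Generalized functional envelope linear model

Let $Y$ be binary with $\Pr(Y=1\mid X)=\psi'(\alpha+BX)$, where $\psi(x)=\log(1+e^x)$ and $B=\langle\beta,\cdot\rangle$. GFEPLS ([7], [20]) minimizes $D_n(\alpha',\beta')+K(\mathcal S)$ over $\alpha'\in\mathbb R$, $u$-dimensional subspaces $\mathcal S\subseteq\mathcal H_n$ and $\beta'\in\mathcal S$, where

$$D_n(\alpha',\beta')=\frac2n\sum_{i=1}^n\big\{\psi(\alpha'+\langle\beta',X_i\rangle)-Y_i(\alpha'+\langle\beta',X_i\rangle)\big\}.$$

We keep the definitions of Section 3, so $\operatorname{PE}$ now measures the error of the slope on the logit scale.

**Theorem 4.** *Under Assumptions 1 and 2, for each $u$ the GFEPLS estimator exists with probability tending to one. Theorems 1 and 2 hold for it without change.*

## 6. An exactly solvable example

We return to the slope $\beta(t)=t$ of [20], and take $X$ to be a Brownian bridge on $[0,1]$. Then $e_j(t)=\sqrt2\sin(\pi jt)$, $\lambda_j=(\pi j)^{-2}$ and $s_j=2(\pi j)^{-4}$.

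**Proposition 3.** *In this example, under model (2) and Assumption 2,*

$$u^3\operatorname{PE}(\hat B_u)\rightsquigarrow\frac{2}{3\pi^4},\qquad
\operatorname{PE}(\hat B_u^{\rm pls})\overset p\to\Big\{\sum_{k=1}^{u+1}(4k+1)k^2(2k+1)^2\Big\}^{-1}\sim\frac{3}{8u^6}.$$

Matching $u$ PLS components therefore takes asymptotically $\{16/(9\pi^4)\}^{1/3}u^2\approx0.263u^2$ FEPLS components. This is so even when every $\mathcal H_n$ contains $\beta$, as spline spaces do.

## 7. Discussion

PLS and the envelope likelihood share a target at the true envelope dimension, but they approach it along different paths. When the envelope is infinite-dimensional, only the paths are ever seen, and under the conditions above the likelihood follows the best subsets of principal components. This suggests that empirical comparisons such as those in [20] should include PCR with components ranked by explained response variance. We do not claim that PLS always needs fewer components, since Proposition 2 concerns regularly decaying signals.

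Our results assume Gaussian predictors, simple eigenvalues and a global maximizer of the likelihood. Theorems 1, 2 and 4 allow general bases but let $n$ grow before $u$. Theorem 3 lets both grow together but uses the Karhunen–Loève basis. Extending it to splines by the same method would require control of the eigenvalue gaps of the projected covariance operator.

## Appendix A: Proofs

Throughout, $C$ denotes a constant that depends on neither $n$ nor $u$.

### A.1. Proof of Proposition 1

The matrix $R=\Lambda^{1/2}P\Lambda^{-1/2}$ is idempotent and has the same range as $\Pi$. Hence $F=R-\Pi$ satisfies $F=\Pi F(I-\Pi)$, and $RR^T=\Pi+FF^T$. The nonzero eigenvalues of $RR^T$ are those of $(G^T\Lambda^{-1}G)(G^T\Lambda G)$. Therefore

$$e^K=|I+FF^T|\ge1+\|F\|^2 .$$

Let $A=R-R^T=F-F^T$. Since $F^2=0$, we have $\|A\|^2=2\|F\|^2$. For $i\ne j$,

$$A_{ij}=\frac{\lambda_i-\lambda_j}{\sqrt{\lambda_i\lambda_j}}P_{ij},\qquad R_{ji}=\frac{\lambda_j}{\lambda_i-\lambda_j}A_{ij}.$$

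Thus $\|F\|^2=\phi$. The determinant in the first term of $L$ is at least $1+\rho$, so $e^L\ge(1+\rho)(1+\phi)$. This is the first inequality in (4).

The decomposition $(I-R)\Theta=(I-\Pi)\Theta-F(I-\Pi)\Theta$ is orthogonal, so

$$\rho\le\|(I-R)\Theta\|^2\le(1+\phi)\rho.\tag{6}$$

Put $q_j=1-P_{jj}$ and $a_j^2=\sum_iA_{ij}^2$, so that $\sum_ja_j^2=2\phi$. The $j$th row of $(I-R)\Theta$ is

$$v_j=q_j\theta_j-w_j,\qquad w_j=\sum_{i\ne j}R_{ji}\theta_i .$$

The Cauchy–Schwarz inequality and $P^2=P$ give

$$\|w_j\|\le a_j\sqrt{h_j},\qquad q_j(1-q_j)=\sum_{i\ne j}P_{ij}^2\le a_j^2\max_{i\ne j}\frac{\lambda_i\lambda_j}{(\lambda_i-\lambda_j)^2}.\tag{7}$$

Consequently $q_j(1-q_j)s_j\le g_ja_j^2$, and

$$q_j^2s_j\le(\|v_j\|+a_j\sqrt{h_j})^2\le(\|v_j\|^2+a_j^2/4)(1+4h_j).$$

Adding these two bounds yields

$$q_jt_j\le\|v_j\|^2+a_j^2/4.\tag{8}$$

Summing over $j$ and using (6) gives $\sum_jq_jt_j\le(1+\phi)\rho+\phi/2$. ∎

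### A.2. Results 1 and 2 and their proofs

Let $(\hat\lambda_j,\hat e_j)$ be the eigenpairs of $S_X$ on $\mathcal H_n$. The eigenvalues are almost surely distinct. From now on we apply Proposition 1 in the basis $\{\hat e_j\}$, with $\Lambda=\operatorname{diag}(\hat\lambda_j)$ and, unless stated otherwise, $\Theta=\hat\Theta$. The symbols $P,R,\rho,\phi,q_j,a_j,v_j,w_j$ refer to this application. We write $\hat\theta_j,\hat s_j,\hat h_j,\hat g_j,\hat t_j$ for the resulting sample quantities. For $j>m$ we set these to zero and put $q_j=1$.

Let $\check\Theta=S_X^{1/2}P_nB^*$, whose rows are $\check\theta_j=\hat\lambda_j^{1/2}B\hat e_j$.

**Result 1.** *Under Assumptions 1 and 2, the following limits hold in probability.*

*(i) $\langle f,S_Xf\rangle/\langle f,\Sigma f\rangle\to1$ uniformly over nonzero $f\in\mathcal H_n$. For each $j$, $\hat\lambda_j\to\lambda_j$ and, with a suitable sign, $\hat e_j\to e_j$.*

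*(ii) $S_{Y|X}\to I_r$, and $\operatorname{PE}(\hat B_{\mathcal S})-\rho\to0$ uniformly over $\mathcal S\subseteq\mathcal H_n$.*

*(iii) Whether $\Theta=\hat\Theta$ or $\Theta=\check\Theta$, we have $\hat\theta_j\to\theta_j$ and $\hat h_j\to h_j$ for each $j$, and $\sum_j|\hat s_j-s_j|+\sum_j|\hat t_j-t_j|\to0$.*

*Proof.* (i) The eigenvalues of a whitened Gaussian sample covariance matrix are uniformly $1+O_P(\sqrt{m/n})$ [8]. The law of large numbers and compactness of $\Sigma$ give $S_XP_n\to\Sigma$ in operator norm, so each simple eigenpair converges.

(ii) Let $B_n$ be the population coefficient of $Y$ on $P_nX$. Then $\operatorname{PE}(B_n)\le\operatorname{PE}(BP_n)\to0$. The corresponding error is Gaussian and independent of $P_nX$, and its covariance tends to $I_r$. Normal regression theory gives $S_{Y|X}\to I_r$ and $\|S_X^{1/2}(\hat B_{\rm ols}-B_n)^*\|^2=O_P(m/n)$. By (i), $\operatorname{PE}(\hat B_{\rm ols})\to0$ and $\|\hat\Theta-\check\Theta\|\to0$. Since

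$$\rho=\|S_X^{1/2}(\hat B_{\mathcal S}-\hat B_{\rm ols})^*S_{Y|X}^{-1/2}\|^2\le\|\hat\Theta\|^2=O_P(1),$$

the claim follows from (i) and the triangle inequality.

(iii) By (i), $\check\theta_j\to\theta_j$ and $\|\check\Theta\|^2\to\sum_js_j$, and the same holds for $\hat\Theta$. Scheffé's lemma gives $\sum_j|\hat s_j-s_j|\to0$. For fixed $j$, the eigenvalue weights in (3) converge for each $i$ and are largest at $i=j\pm1$. Hence $\hat h_j$, $\hat g_j$ and $\hat t_j$ converge. As $\hat t_j\le\hat s_j$, the convergence of $\hat t$ also holds in $\ell^1$. ∎

Define $\Delta_u=T_u^2+T_u-T_u(t)$. For a $u$-dimensional subspace, put $\sigma=\sum_jq_jt_j-T_u(t)$. Let $J_u$ index the $u$ largest $t_j$, and let $d_u'$ be the next largest value. Since $\sum_jP_{jj}=u$,

$$\sigma=\sum_j|P_{jj}-1\{j\in J_u\}|\,|t_j-d_u'|\ge0.\tag{9}$$

**Result 2.** *Let $\Theta$ be $\hat\Theta$ or $\check\Theta$. Suppose that, for each large fixed $u$, a random $u$-dimensional subspace satisfies $\rho+\phi\le T_u+CT_u^2+o_P(1)$. Then*

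$$|\rho-T_u|+\phi+\sigma\le C\Delta_u+o_P(1).\tag{10}$$

*In particular, (10) holds for the FEPLS subspace, and $|\operatorname{PE}(\hat B_u)-T_u|\le C\Delta_u+o_P(1)$.*

*Proof.* The hypothesis gives $\rho\phi\le CT_u^2+o_P(1)$. By (4) and Result 1(iii),

$$\rho+\phi/2\ge T_u(t)+\sigma-CT_u^2-o_P(1).$$

Subtracting this from the hypothesis bounds $\phi/2+\sigma$. The two inequalities then bound $\rho$ on both sides.

For FEPLS, comparison with the best span of $u$ sample eigenvectors gives $L\le T_u+o_P(1)$. The hypothesis follows from (4) once $T_u\le1$. Result 1(ii) gives the last claim. ∎

### A.3. Proof of Theorem 1

Let $k_u$ be the smallest $j\notin J_u$ with $t_j>0$. Every index with $t_j>0$ eventually belongs to $J_u$, so $k_u\to\infty$. Moreover,

$$0\le T_u-T_u(t)\le\sum_{j\notin J_u}(s_j-t_j)=4\sum_{j\notin J_u,\ j\ge k_u}t_j(h_j+g_j).\tag{11}$$

The maximum defining $g_j$ is attained at $i=j\pm1$, which gives $g_j\le h_{j-1}+h_{j+1}+\sqrt{s_jh_{j+1}}\to0$. Since $\sum_{j\notin J_u}t_j\le T_u$, the right side of (11) is $o(T_u)$. Hence $\Delta_u=o(T_u)$, and Result 2 completes the proof. ∎

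### A.4. Proof of Theorem 2

Write $\omega_j=\lambda_j^{-1/2}$.

**(i) implies (iii), and (iii) implies (ii).** Under (i),

$$\frac{\lambda_i\lambda_j^2}{(\lambda_i-\lambda_j)^2}=\frac{\omega_i^2}{(\omega_i^2-\omega_j^2)^2}\le\frac1{\gamma^2(i-j)^2}.\tag{12}$$

Hence $h_j\le\gamma^{-2}\sum_{i\ne j}\|Be_i\|^2/(i-j)^2$ and $g_j\le\gamma^{-2}\|Be_j\|^2$. It follows that $\sum_j(h_j+g_j)<\infty$. For $j\notin J_u$ we have $t_j\le d_u'\le d_u$, so (11) gives $T_u-T_u(t)=o(d_u)$.

Next, $\sum_j\sqrt{s_j}\le(\operatorname{tr}\Sigma)^{1/2}\|B\|<\infty$, and therefore

$$T_u\le\sqrt{d_u}\;T_u(\sqrt s)=o(\sqrt{d_u}).$$

Thus $\Delta_u=o(d_u)$, and Result 2 gives (iii). Statement (ii) follows from (iii) because $d_u\le T_u$.

**(i) implies (iv).** Let $M=\max\{j:\lambda_j\ge d_u\}$, which tends to infinity with $u$. By (7), (12) and (10),

$$\sum_{j\le M}q_j(1-q_j)\le\frac{2\phi}{\gamma^2d_u}+o_P(1)\rightsquigarrow0 .$$

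Uniformly over $j>M$, we have $t_j\le d_u\|Be_j\|^2=o(d_u)$. On the other hand, $d_u'=T_u(t)-T_{u+1}(t)\ge d_u-\Delta_u$. For large $u$, (9) and (10) therefore give $\sum_{j>M}P_{jj}\le2\sigma/d_u\rightsquigarrow0$.

With $J=\{j\le M:P_{jj}>1/2\}$,

$$\Big\|\hat P_u-\sum_{j\in J}\hat e_j\otimes\hat e_j\Big\|^2=\sum_{j\in J}q_j+\sum_{j\notin J}P_{jj}\le2\sum_{j\le M}q_j(1-q_j)+\sum_{j>M}P_{jj}\rightsquigarrow0 .$$

Projections at distance less than one have equal rank, so $|J|=u$ on that event. Since $\hat e_j\to e_j$ for $j\le M$, (iv) follows.

**If (i) fails, so do (ii) and (iv).** Choose pairs $I_k=\{j_k,j_k+1\}$, and put $\gamma_k=\omega_{j_k+1}-\omega_{j_k}$ and $\mu_k=\gamma_k\lambda_{j_k+1}$. Taking $j_k$ to increase fast enough, we can arrange that

$$\gamma_k\le2^{-k},\qquad\lambda_{j_k}\le2\lambda_{j_k+1},\qquad\lambda_{j_{k+1}}\le\tfrac12\lambda_{j_k+1},\qquad\mu_{k+1}\le2^{-k}\mu_k .$$

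Fix a unit vector $y\in\mathbb R^r$. Set $\theta_j=\sqrt{\mu_k}\,y$ for $j\in I_k$, and $\theta_j=0$ otherwise. Then $\|Be_j\|^2\le\gamma_k$ on $I_k$, so $B$ is bounded.

Let $u=2k-1$, so that $T_u\ge\mu_k$. Consider the span of $\hat e_j$, $j\in I_1\cup\dots\cup I_{k-1}$, and $S_X^{-1/2}(\hat e_{j_k}+\hat e_{j_k+1})$. By Result 1, for this subspace $\rho\to2\sum_{l>k}\mu_l$ and

$$e^K-1\to\Big(\frac{\omega_{j_k+1}^2-\omega_{j_k}^2}{\omega_{j_k+1}^2+\omega_{j_k}^2}\Big)^2\le2\gamma_k\mu_k .$$

Both limits are $o(\mu_k)$. By (4), the FEPLS subspace therefore satisfies

$$\rho+\phi+\operatorname{PE}(\hat B_u)\le\varepsilon_k\mu_k+o_P(1),\qquad\varepsilon_k\to0.\tag{13}$$

This proves the last assertion of the theorem, and so (ii) fails.

Now let $j\in I_1\cup\dots\cup I_k$, and let $j'$ be its partner. Every other eigenvalue carrying signal differs from $\lambda_j$ by a factor of at least two. So the terms of $h_j$ with $i\ne j'$ sum to at most $4\sum_is_i$. With probability tending to one, the identity $v_j=q_j\hat\theta_j-w_j$ then gives

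$$q_j\|\hat\theta_j\|\le\|v_j\|+2|P_{jj'}|\,\|\hat\theta_{j'}\|+Ca_j .$$

Since $s_j=s_{j'}\ge\mu_k$, (6) and (13) yield $1-P_{jj}\le2|P_{jj'}|+C\sqrt{\varepsilon_k}+o_P(1)$.

Any set $J$ of size $2k-1$ omits one such $j$. For that index, $P_{jj}$ and $|P_{jj'}|$ are both at most $\|\hat P_u-P_J\|+o_P(1)$. Hence

$$\min_{|J|=u}\|\hat P_u-P_J\|\ge\tfrac13-C\sqrt{\varepsilon_k}-o_P(1),$$

and (iv) fails. ∎

### A.5. Proof of Proposition 2

Write $B=\langle\beta,\cdot\rangle$. For fixed $k$, $S_X^kS_{XY}\to\Sigma^{k+1}\beta$ in probability, and these limits are linearly independent by Assumption 1. Hence

$$\operatorname{PE}(\hat B_u^{\rm pls})\overset p\to V_u:=\min\Big\{\sum_js_jp(\lambda_j)^2:\ \deg p\le u,\ p(0)=1\Big\}.\tag{14}$$

We recall the standard bound for $V_u$. Fix an integer $\nu>(b-1)/a$, and put $k=\lfloor u/2\rfloor$ and $l=\lfloor u/(2\nu)\rfloor$. The identity

$$f(\sin^2y)=\frac{\sin\{(2l+1)y\}}{(2l+1)\sin y}$$

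defines a polynomial of degree $l$. It satisfies $f(0)=1$ and $f(x)^2\le\min\{1,(2l+1)^{-2}x^{-1}\}$ on $(0,1]$.

Take $p(x)=f(x/\lambda_k)^\nu\prod_{j\le k}(1-x/\lambda_j)$. With $M=u^{1+2/a}$, we have $p(\lambda_j)^2\le\min\{1,C(j/M)^{a\nu}\}$, so $V_u\le CM^{1-b}$.

For large $v$, Theorem 1 gives $\operatorname{PE}(\hat B_v)\ge\kappa v^{1-b}/\{2(b-1)\}$ with probability tending to one. This bound exceeds $2V_u$ when $v\le cM$ and $c$ is small. ∎

### A.6. Proof of Theorem 3

All bounds below hold with probability tending to one, uniformly in the indices. Note that $m^2\tau\to0$ and $\sum_{j>N}s_j\sim N\tau/(b-1)$.

**Step 1: The sample spectrum.** We use a relative perturbation argument in the spirit of [16]. In this step let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_m)$, and write $S_X=\Lambda^{1/2}(I+E)\Lambda^{1/2}$. Bernstein's inequality gives $\max_{i,j}|E_{ij}|\le\delta:=C\sqrt\tau$. By (5),

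$$\delta\sum_{i\ne j}\frac{\lambda_i+\lambda_j}{|\lambda_i-\lambda_j|}\le C\delta m\log m\to0 .$$

Let $0\le t\le1$. If $\Lambda^{1/2}(I+tE)\Lambda^{1/2}$ has eigenvalue $x$ and eigenvector $\Lambda^{-1/2}y$, then

$$|x-\lambda_i|\,|y_i|\le\delta\lambda_i\|y\|_1\quad\text{for all }i.\tag{15}$$

When $|x-\lambda_j|\le2\delta\lambda_j$, this implies $\sum_{i\ne j}|y_i|=o(\|y\|_1)$. When $|x-\lambda_j|=2\delta\lambda_j$, it also implies $|y_j|\le\|y\|_1/2$, a contradiction. By continuity in $t$, $|\hat\lambda_j-\lambda_j|\le2\delta\lambda_j$ for all $j$. In particular, the $\hat\lambda_j$ satisfy (5) with a larger constant.

Take $y=\hat\lambda_j^{-1/2}\Lambda^{1/2}\hat e_j$. Since $y^T(I+E)y=1$, both $\|y\|_1$ and, after a choice of sign, $y_j$ equal $1+o(1)$. Now $\check\theta_j=\sum_i\theta_iy_i\hat\lambda_j/\lambda_i$, so (15) and (5) give

$$\|\check\theta_j-\theta_j\|\le o(1)j^{-b/2}+C\delta\sum_{i\ne j}\frac{i^{1-b/2}}{|i-j|}\le o(1)j^{-b/2}+\frac{C\sqrt\tau}j.\tag{16}$$

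For the last inequality, split the sum at $j/2$ and $2j$ to bound it by $C(j^{-1}+j^{1-b/2}\log m)$.

We have $S_X^{1/2}\hat B_{\rm ols}^*=\check\Theta+\Xi$. Given the projected predictors, the rows $\xi_j$ of $\Xi$ are independent $N(0,\Omega/n)$, where $\Omega=I_r+\sum_{j>m}\theta_j\theta_j^T\to I_r$. Thus $\max_j\|\xi_j\|^2\le C\tau$, and

$$\hat s_j=\{1+o_P(1)\}\|\check\theta_j+\xi_j\|^2\le C(j^{-b}+\tau).$$

By (5), there is a fixed sequence $c_j\to0$ such that

$$\hat h_j+\hat g_j\le c_j+Cm^2\tau.\tag{17}$$

The same upper bounds hold with $\check\Theta$ in place of $\hat\Theta$.

**Step 2: The off-diagonal entries.** Let $W=\sum_{i\ne j}|R_{ij}|$. We show that, uniformly over subspaces of any dimension $u$,

$$\tau W\le C\tau\big(m\sqrt{u\phi}+m^2\phi\big)=o(\tau u+\phi).\tag{18}$$

Let $D=\operatorname{diag}(1,\dots,m)$. Let $x_1,\dots,x_u$ be an orthonormal eigenbasis of $PDP$ on $\mathcal S$, with eigenvalues $p_k$. Put $l_k=\|(D-p_k)x_k\|=\|(I-P)Dx_k\|$. By (5),

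$$\sum_kl_k^2=\tfrac12\|DP-PD\|^2=\sum_{i<j}(i-j)^2P_{ij}^2\le Cm^2\phi .$$

Separate the coordinate of $x_k$ whose index is nearest to $p_k$, and apply the Cauchy–Schwarz inequality to the others. This gives $\|x_k\|_1\le1+Cl_k$. Hence

$$\sum_{i\ne j}|P_{ij}|\le\sum_k(\|x_k\|_1^2-1)\le C\big(m\sqrt{u\phi}+m^2\phi\big).$$

Finally, $|R_{ij}|\le|P_{ij}|+|A_{ij}|$ and $\sum_{i,j}|A_{ij}|\le m\sqrt{2\phi}$. This proves (18).

**Step 3: The BIC inequality.** Consider the subspace selected by BIC. Put $z_j=\hat t_j$ for $j\le N$ and $z_j=\hat s_j$ for $j>N$. For $j\le N$ we use (8).

For $j>N$, we have $\hat s_j\le C\tau$ and $\hat g_j\le1/8$. Let $H_j$ be the part of $\hat h_j$ with $i\le N$. Splitting $w_j$ at $i=N$ and using (7),

$$
\begin{aligned}
q_j\hat s_j&\le\|v_j\|^2+2\|\hat\theta_j\|\,\|w_j\|+\hat g_ja_j^2\\
&\le\|v_j\|^2+a_j^2/4+C\tau H_j+C\tau\sum_{i\ne j}|R_{ji}|.
\end{aligned}
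$$

By (5), $\sum_{j>N}H_j\le C\sum_{i\le N}i^{2-b}=o(N)$. Summing over all $j$ and using (4), (6) and (18),

$$\sum_jq_jz_j+\phi/2\le e^L-1+o(\tau N+\tau\hat u+\phi).$$

Comparison with $\operatorname{span}\{\hat e_j:\hat s_j>\tau\}$ gives $L+\tau\hat u\le\sum_j\min(\hat s_j,\tau)\le m\tau$. In particular, $e^L-1\le L+o(\tau)$. By (17),

$$\sum_j\min(\hat s_j,\tau)\le\sum_j\min(z_j,\tau)+o(N\tau).$$

Combining these bounds with $\hat u=\sum_jP_{jj}$, we obtain

$$\sum_j\big|P_{jj}-1\{z_j>\tau\}\big|\,|z_j-\tau|+\phi/3\le o(\tau)(N+\hat u).\tag{19}$$

**Step 4: The selected dimension.** Fix $\zeta\in(0,1)$. We claim that there is a $c>0$ such that, apart from $o_P(N)$ indices, $z_j>(1+c)\tau$ for $j<(1-\zeta)N$ and $z_j<(1-c)\tau$ for $j>(1+\zeta)N$.

For $j\ge\sqrt N$, (16) and (17) give

$$z_j=\{1+o_P(1)\}\|\check\theta_j+\xi_j\|^2,\qquad\|\check\theta_j\|/\sqrt\tau=\{1+o(1)\}(N/j)^{b/2}+o(1).$$

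For any fixed $M$, $\sum_{j\le MN}\|\xi_j\|^2=O_P(N/n)=o_P(N\tau)$. This proves the claim for $j\le MN$.

Choose $M$ so that $\|\check\theta_j\|\le\sqrt\tau/(8b)$ for $j>MN$. For such $j$, the inequality $z_j\ge\{1-1/(8b)\}^2\tau$ forces

$$n\,\xi_j^T\Omega^{-1}\xi_j\ge\{1-1/(2b)\}\,r\log n .$$

The left side is $\chi_r^2$, so this event has probability at most $Cn^{-1/2+1/(2b)}$. As $m\le\sqrt n$, the expected number of such indices is $o(N)$. The claim follows.

Let $\Gamma=\sum_j|P_{jj}-1\{j\le N\}|$. The claim and (19) give $\Gamma\le2\zeta N+o_P(N+\hat u)$. Since $|\hat u-N|\le\Gamma$ and $\zeta$ is arbitrary, $\Gamma=o_P(N)$ and $\hat u/N\to1$. It follows that $\phi$, $\tau W$ and the sum in (19) are all $o_P(N\tau)$.

**Step 5: The prediction error.** Since $S_X^{1/2}\hat B_{\hat u}^*=\Pi(\check\Theta+\Xi)$, Result 1(i) gives

$$\operatorname{PE}(\hat B_{\hat u})=\{1+o_P(1)\}\big\{\|(I-\Pi)\check\Theta\|^2+\|\Pi\Xi\|^2\big\}+\sum_{j>m}s_j .$$

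The last sum is $o(N\tau)$. Using $\Pi=R-F$,

$$\|\Pi\Xi\|^2=\operatorname{tr}\{\Xi^T(R-F)\Xi\}\le\sum_{j\le N}\|\xi_j\|^2+C\tau\big(\Gamma+W+m\sqrt\phi\big)=o_P(N\tau).$$

Applying (6), (7) and (17) to $\check\Theta$,

$$\|(I-\Pi)\check\Theta\|=\{1+o_P(1)\}\Big(\sum_jq_j^2\|\check\theta_j\|^2\Big)^{1/2}+O(\sqrt\phi).$$

For $j\le N$ we have $\|\check\theta_j\|^2\le C(z_j+\tau)$. These indices contribute at most $C\sum_jq_j(z_j-\tau)_++C\tau\Gamma$ to the sum, which is $o_P(N\tau)$ by (19).

For $j>N$, replacing $q_j$ by one changes the sum by at most $C\tau\Gamma$. By (16), $\sum_{N<j\le m}\|\check\theta_j\|^2\sim N\tau/(b-1)$. Since $N\tau\sim\kappa^{1/b}\tau^{1-1/b}$, the proof is complete. ∎

### A.7. Proof of Theorem 4

Write $U=\alpha+BX$, $\alpha'=\alpha+y$ and $\langle\beta',X\rangle=(1+x)BX+\sqrt z\,Z$, where $Z$ is standard normal and independent of $BX$. The prediction error of $\beta'$ is then $z+x^2\sum_js_j$. The population excess deviance is

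$$\Psi(x,y,z)=2E\big\{\psi(U+y+xBX+\sqrt zZ)-\psi(U)-\psi'(U)(y+xBX)\big\}.$$

This function is convex in $(x,y,\sqrt z)$ and vanishes only at the origin. Its sublevel sets are therefore bounded and shrink to the origin. All derivatives of $\psi$ are bounded, so with $c=E\psi''(U)>0$, Taylor expansion near the origin gives

$$\Psi(x,y,z)=\Psi(x,y,0)+cz+O\{z(|x|+|y|+z)\},\qquad\Psi(x,y,0)\asymp x^2+y^2.\tag{20}$$

The loss is Lipschitz in the linear predictor. Symmetrization and the contraction inequality [17] thus give $\sup|D_n-ED_n|=O_P(\sqrt{m/n})$ on each ball $\{\alpha'^2+\|\Sigma^{1/2}\beta'\|^2\le M,\ \beta'\in\mathcal H_n\}$. For large $M$, convexity then implies that $D_n>D_n(0,0)$ outside the ball, with probability tending to one. Since $K\ge0$, with equality on spans of eigenvectors, the estimator exists and lies in the ball.

Let $\bar\rho(\mathcal S)=\min_{\beta'\in\mathcal S}\|\Sigma^{1/2}(\beta'-\beta)\|^2$. At the minimizer, $x=-\bar\rho/\sum_js_j$ and $z\le\bar\rho$. Taking $y=0$ gives $\Psi\le c\bar\rho+C\bar\rho^2$ for small $\bar\rho$.

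Suppose some $u$-dimensional subspace has $c\bar\rho+K\le\ell+o_P(1)$, where $\ell$ is a small constant. By uniform convergence, the GFEPLS solution has $\Psi+K\le\ell+C\ell^2+o_P(1)$. Its subspace contains $\beta'/(1+x)$, and so has $\bar\rho\le z/(1+x)^2$. By (20), $z\le C\ell+o_P(1)$. Absorbing the terms $z|x|$ and $z|y|$ into $x^2+y^2$ and $z^2$, we obtain, for some $c_1>0$,

$$c\max(\bar\rho,z)+c_1x^2+K\le\ell+C\ell^2+o_P(1).\tag{21}$$

Now apply Proposition 1 with $\Theta=\sqrt c\,\check\Theta$. This amounts to replacing $B$ by $\sqrt cB$, which does not affect the hypotheses of Theorems 1 and 2. By Result 1(i), $\rho=c\bar\rho+o_P(1)$ uniformly. Also $\phi\le e^K-1\le K+K^2$ when $K\le1$.

The best span of $u$ sample eigenvectors allows $\ell=cT_u$. Then (21) verifies the hypothesis of Result 2 for $\sqrt cB$. Hence (10) holds, with $\Delta_u$ computed from $\sqrt cB$, and in particular $\bar\rho\ge T_u-C\Delta_u-o_P(1)$. Substituting this into (21) gives $x^2\le C\Delta_u+o_P(1)$. Therefore

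$$T_u-C\Delta_u-o_P(1)\le\bar\rho\le\operatorname{PE}(\hat B_u)=z+x^2\sum_js_j\le T_u+C\Delta_u+o_P(1).$$

In the counterexample of Section A.4, the subspace constructed there allows $\ell=o(\mu_k)$, and (21) gives (13). Sections A.3 and A.4 use the estimator only through Result 2 and (13), so both proofs apply. ∎

### A.8. Proof of Proposition 3

Here $\gamma=\pi$ and $T_u\sim2/(3\pi^4u^3)$, so Theorem 2 gives the first limit.

The operator $\Sigma$ inverts $-d^2/dt^2$ with zero boundary values. Hence $\Sigma\beta,\dots,\Sigma^u\beta$ span the odd polynomials of degree at most $2u+1$ that vanish at $1$. The residual slopes $f=p(\Sigma)\beta$ in (14) are therefore the odd polynomials of degree at most $2u+1$ with $f(1)=1$.

For the Brownian bridge, $\langle f,\Sigma f\rangle=\int_0^1Q^2$, where $Q'=f$ and $\int_0^1Q=0$. Expand $Q=\sum_{k=1}^{u+1}c_kL_{2k}$ in Legendre polynomials. Then

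$$\int_0^1Q^2=\sum_k\frac{c_k^2}{4k+1},\qquad f(1)=\sum_kc_k\,k(2k+1).$$

Minimizing the first expression subject to $f(1)=1$, by the Cauchy–Schwarz inequality, gives the stated value of $V_u$. ∎

## References

[1] Babii, A., Carrasco, M. and Tsafack, I. (2024). Functional partial least-squares: adaptive estimation and inference. arXiv:2402.11134.

[2] Bloomfield, P. and Watson, G. S. (1975). The inefficiency of least squares. *Biometrika* **62**.

[3] Cardot, H., Mas, A. and Sarda, P. (2007). CLT in functional linear regression models. *Probab. Theory Related Fields* **138**.

[4] Cook, R. D., Forzani, L. and Su, Z. (2016). A note on fast envelope estimation. *J. Multivariate Anal.* **150**.

[5] Cook, R. D., Helland, I. S. and Su, Z. (2013). Envelopes and partial least squares regression. *J. R. Stat. Soc. Ser. B* **75**.

[6] Cook, R. D., Li, B. and Chiaromonte, F. (2010). Envelope models for parsimonious and efficient multivariate linear regression. *Statist. Sinica* **20**.

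[7] Cook, R. D. and Zhang, X. (2015). Foundations for envelope models and methods. *J. Amer. Statist. Assoc.* **110**.

[8] Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces* **1**. North-Holland.

[9] de Jong, S. (1993). PLS fits closer than PCR. *J. Chemometrics* **7**.

[10] Delaigle, A. and Hall, P. (2012). Methodology and theory for partial least squares applied to functional data. *Ann. Statist.* **40**.

[11] Hall, P. and Horowitz, J. L. (2007). Methodology and convergence rates for functional linear regression. *Ann. Statist.* **35**.

[12] Hanke, M. (1995). *Conjugate Gradient Type Methods for Ill-Posed Problems*. Longman.

[13] Helland, I. S. (1988). On the structure of partial least squares regression. *Comm. Statist. Simulation Comput.* **17**.

[14] Ingham, A. E. (1936). Some trigonometrical inequalities with applications to the theory of series. *Math. Z.* **41**.

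[15] Jacobson, T. and Zou, H. (2021). Do predictor envelopes really reduce dimension? *J. Data Sci.* **19**.

[16] Jirak, M. and Wahl, M. (2023). Relative perturbation bounds with applications to empirical covariance operators. *Adv. Math.* **412**.

[17] Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

[18] Su, Z., Li, B. and Cook, R. D. (2023). Envelope model for function-on-function linear regression. *J. Comput. Graph. Statist.* **32**.

[19] Velikanov, M. and Yarotsky, D. (2022). Tight convergence rate bounds for optimization under power law spectral conditions. arXiv:2202.00992.

[20] Wu, M., Antonelli, J. and Su, Z. (2025). Envelope-based partial least squares in functional regression. arXiv:2505.14876.

[21] Zhang, X., Deng, K. and Mai, Q. (2023). Envelopes and principal component regression. *Electron. J. Stat.* **17**.

[22] Zhang, X. and Mai, Q. (2018). Model-free envelope dimension selection. *Electron. J. Stat.* **12**.

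[23] Zhang, X., Wang, C. and Wu, Y. (2018). Functional envelope for model-free sufficient dimension reduction. *J. Multivariate Anal.* **163**.
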